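# Minimax Rates for Source Localization in an Uncalibrated Spherical Head

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the localization of a single source of unknown strength, bounded away from the surface of a ball, from $N$ surface measurements in white Gaussian noise. When the signal obeys a known power law, Barnes, Guo, Dytso and Grover obtained mean-squared error of order $1/N$. We determine how this rate deteriorates when the forward model is not known exactly. If the decay exponent is only known to lie in an interval, however short, the minimax risk has order $N^{-1/2}$ in every dimension $d\ge2$, and we find the exact constant for uniformly random sensors. We then treat a dipole in a concentric-sphere model of electroencephalography (EEG). If $m$ shell conductivities range over a small neighborhood of generic nominal values, and the brain radius is at least $\sqrt{2/3}$ of the head radius, the rate is $N^{-1/(m+1)}$. If the radial log-conductivity outside the brain is only known to have total variation at most $V$, the rate is $(\log N)^{-4}$ for every $V>0$. Uniformly random sensors attain all three rates, and no sensor placement, even an adaptive one, improves their order.

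## 1 INTRODUCTION

Every method for locating a neural event from scalp recordings relies on a forward model, which predicts what each sensor sees for a given source. Barnes et al. (2026) take this model to be a power law with exponent $\alpha$ and power $P$ in a $d$-dimensional ball of radius $R$. For $n$ measurements at each of $K$ sensors, they prove the asymptotic minimax lower bound
$$\frac{d^2\sigma^2R^{2\alpha+2}}{n\alpha^2PK}.$$
They match it near the center, using uniformly random sensors, when $d\le 2(\alpha+1)$.

Their estimator knows the forward model. In practice, $\alpha$ is an effective parameter: they obtain $\alpha=1.75$ by fitting a simulated head, which itself depends on six assumed tissue conductivities. One would therefore like to extend their result to estimators that learn these quantities from the same data, at the cost of a larger constant.

We show that this is impossible in a spherical head, and we find the rates that replace $1/N$, where $N=nK$. Throughout, the source is bounded away from the sensors and its strength is unknown.

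| Unknown part of the model | Minimax rate | Theorems |
|---|---|---|
| Exponent $\alpha$ in an interval, $d\ge2$ | $N^{-1/2}$, with exact constant for uniform sensors | 1, 4 |
| $m$ shell conductivities near generic values, relative brain radius $\ge\sqrt{2/3}$ | $N^{-1/(m+1)}$ | 2, 5 |
| Radial log-conductivity outside the brain, with total variation $\le V$ | $(\log N)^{-4}$ | 3, 6 |

The common mechanism is that depth is encoded in how fast the spherical harmonics of the signal decay. Each unknown parameter can absorb the effect of a change of depth on one more harmonic, and each further harmonic is weaker than the last. A profile of bounded variation can absorb a change of depth on $L$ harmonics when that change is of order $L^{-2}$, and no larger. Since about $\log N$ harmonics rise above the noise, this gives the exponent four.

### 1.1 Relation to Prior Work

The bounds of Mosher et al. (1993), Venkatesh and Grover (2017), Xu and Coleman (2020), and Barnes et al. (2026) assume a known forward model. Ary et al. (1981) observed that the skull acts approximately like a radial displacement of the source. The closest statistical results are the Cramér-Rao bounds of Radich and Buckley (1995) and Gutiérrez et al. (2004) for uncertain head parameters, and of Denkovski et al. (2016) for an unknown path-loss exponent. Such bounds scale as $1/N$ at each regular parameter value, so they do not identify the worst-case rates above. Lew et al. (2009) estimate sources and conductivities jointly by numerical optimization. We know of no earlier minimax rate for these problems.

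In inverse problems, Ren and Zhong (2019) study the stability of point sources under changes of the medium. Bao et al. (2020) recover a source together with a potential from Cauchy data, and Moradifam (2026) localizes passive sources with an unknown wave speed. Logarithmic rates are familiar when the target is an entire conductivity or potential (Mandache, 2001; Abraham and Nickl, 2019). Here they occur for a three-dimensional target, with matching exponents.

We borrow several techniques. Slow rates caused by singular information appear in Chen (1995) and Rotnitzky et al. (2000). Reduction to a bounded normal mean follows Donoho and Liu (1991), and our complex moments are those of El Badia and Ha-Duong (2000). Lemma 3 is an analogue of the moment representation for the radial Calderón problem in Daudé et al. (2024). Moment matching through polynomial extrapolation is used by Wu and Yang (2019).

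### 1.2 Paper Outline

Section 2 defines the models. Section 3 proves the lower bounds, and Section 4 constructs estimators that match them. Section 5 lists what remains open. The appendix constructs a pilot estimator.

## 2 TECHNICAL PRELIMINARIES

We take $R=1$, since risks scale by $R^2$. We observe sensor positions $S_i$ on the unit sphere and
$$Y_i=x_\omega(S_i)+\sigma Z_i,\qquad i=1,\dots,N,$$
where the $Z_i$ are independent standard Gaussians and $\sigma>0$ is known. The parameter $\omega\in\Omega$ includes a location in
$$\Theta=\{\theta:\|\theta\|\le r_0\},\qquad 0<r_0<1,$$
and a strength in $[A_0,A_1]$, where $0<A_0<A_1$.

When the $S_i$ are independent and uniform, as in the upper bound of Barnes et al., we write
$$\mathcal R_N=\inf_{\widehat\theta}\sup_{\omega\in\Omega}\mathbb E\|\widehat\theta-\theta\|^2 .$$
We write $\mathcal R_N^*\le\mathcal R_N$ when the infimum also runs over all rules for choosing each $S_i$ from earlier data. This includes fixed arrays with repeated measurements. The measure $\mathsf ds$ is the uniform probability measure on the sphere. Constants $c,C>0$ and $O(\cdot)$ terms may depend on $\Omega$ and $\sigma$, but not on $N$ or $\omega$.

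**Proposition 1.** *If $\omega,\omega'\in\Omega$ satisfy $\|x_\omega-x_{\omega'}\|_\infty\le\sigma/\sqrt N$, then $\mathcal R_N^*\ge\|\theta-\theta'\|^2/8$.*

*Proof.* This is Le Cam's argument. For any placement rule, the chain rule bounds the Kullback-Leibler divergence by $1/2$, so the total variation distance is at most $1/2$. The two losses always sum to at least $\|\theta-\theta'\|^2/2$. Integrate this against the minimum of the two densities. □

### 2.1 Sensor Models

**(i) Power law.** For $d\ge2$ and $0<\alpha_0<\alpha_1$, let
$$x_\omega(s)=A\|s-\theta\|^{-\alpha},\qquad A\in[A_0,A_1],\quad\alpha\in[\alpha_0,\alpha_1].\tag{1}$$
Introduce
$$\tau=\frac1\alpha,\qquad v=\frac{\alpha\theta}{1+\|\theta\|^2},\qquad B=A(1+\|\theta\|^2)^{-\alpha/2}.$$
Then $\tau$ ranges over an interval $\mathcal I$ of half-length $\Delta=\frac12(\alpha_0^{-1}-\alpha_1^{-1})$. The location is a Lipschitz function of $\tau v$, and $\theta=\tau v+O(\|v\|^3)$. Moreover,
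$$x_\omega(s)=B(1-2\tau\langle v,s\rangle)^{-\frac1{2\tau}}
=B\left[1+\langle v,s\rangle+(\tfrac12+\tau)\langle v,s\rangle^2\right]+O(\|v\|^3).\tag{2}$$
The function $h_v(s)=\langle v,s\rangle^2-\|v\|^2/d$ is orthogonal to affine functions and satisfies
$$|h_v|\le\|v\|^2,\qquad\int h_v^2\,\mathsf ds=c_d^2\|v\|^4,\qquad c_d^2=\frac{2(d-1)}{d^2(d+2)}.$$

Let $\rho(t)$ be the minimax squared-error risk for a mean in $[-t,t]$ observed once in standard Gaussian noise, and put
$$\chi=\sup_{t>0}\frac{\rho(t)}t .$$
The minimax rule is the posterior mean under a least favorable prior (Casella and Strawderman, 1981). Its derivative is a posterior variance, so it is $t^2$-Lipschitz. The ratio of $\rho(t)$ to $t^2/(1+t^2)$ lies in $[0.8,1]$ (Donoho et al., 1990), which gives $0.4\le\chi\le0.5$.

**(ii) Concentric head.** Let $d=3$ and fix a brain radius $b\in(r_0,1)$. A *profile* is a measurable function $\gamma$ on $[0,1]$, bounded above and away from zero, with $\gamma=1$ on $[0,b]$. The signal $x_\omega$ is the mean-zero boundary value of the solution of
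$$\nabla\cdot(\gamma\nabla u)=4\pi\, q\cdot\nabla\delta_\theta$$
with zero boundary flux. The dipole moment $q$ has unknown direction and $\|q\|\in[A_0,A_1]$. The profile ranges over a class $\Gamma$.

For complex $\ell$ with $\operatorname{Re}\ell>0$, solve
$$f'=\frac{J}{\gamma r^2},\qquad J'=\ell(\ell+1)\gamma f,\qquad f(b)=b^\ell,\quad J(b)=\ell b^{\ell+1},\tag{3}$$
and set $T_\ell(\gamma)=J(1)/\ell$. This is analytic in $\ell$ and equals one when $\gamma\equiv1$.

Let $G$ be a homogeneous harmonic polynomial of degree $\ell\ge1$, and continue $f$ by $r^\ell$ inside the brain. Green's identity against $f(r)G(s)$ gives
$$\int x_\omega G\,\mathsf ds=\frac{q\cdot\nabla G(\theta)}{\ell\,T_\ell(\gamma)}.\tag{4}$$
For real $\ell>0$, both $f$ and $J$ are positive and increasing, so $T_\ell\ge b^{\ell+1}$. The harmonic expansion of $x_\omega$ therefore converges geometrically, and $\|x_\omega\|_\infty\le C$ over all profiles. For a radial dipole $\theta=re_1$, $q=Ae_1$, it is the Legendre series
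$$x_\omega(s)=A\sum_{\ell\ge1}\frac{(2\ell+1)r^{\ell-1}}{T_\ell(\gamma)}P_\ell(s_1).\tag{5}$$

We will use the following continuity property of (3). If the coefficients $\gamma_j$ and $1/\gamma_j$ are uniformly bounded and each converges weakly, the solutions converge uniformly to the solution with the two limiting coefficients. This follows from Gronwall's inequality and the Arzelà-Ascoli theorem.

Let $\Gamma_V$ be the class of profiles for which $\log\gamma$ has total variation at most $V$ on $[0,1]$. It allows any number of layers at any positions outside the brain.

**Proposition 2.** *For $\gamma\in\Gamma_V$, we have $|T_\ell|\le e^{2V}$ when $\operatorname{Re}\ell>0$, and $T_\ell\ge e^{-2V}$ when $\ell>0$. For $\ell>0$, as $V\to0$,*
$$\log T_\ell=(\ell+1)\int_b^1r^{2\ell}\log\gamma(r)\,dr+O(V^2).\tag{6}$$

*Proof.* By one-sided averaging of $\log\gamma$ and the continuity property, we may assume that $\log\gamma$ is absolutely continuous. Use the depth $t=-\log r\in[0,H]$, where $H=-\log b$, and put
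$$p(t)=\frac{d}{dt}\log\gamma(e^{-t}),\qquad y=\frac f{r^\ell},\qquad z=\frac{J}{\ell\gamma r^{\ell+1}}.$$
Then $\|p\|_1\le V$ and $T_\ell=\gamma(1)z(0)$. The system (3) becomes
$$-\dot y=\ell(z-y),\qquad-\dot z=(\ell+1)(y-z)+pz,\qquad y(H)=z(H)=1.$$
For real $\ell>0$, this gives $-\frac{d}{dt}\log\min(y,z)\ge-|p|$ almost everywhere. Hence $z(0)\ge e^{-V}$, which proves the lower bound.

For complex $\ell$, variation of constants gives
$$z(t)=1+\int_t^Hk_\ell(u-t)p(u)z(u)\,du,\qquad k_\ell(t)=\frac{\ell+(\ell+1)e^{-(2\ell+1)t}}{2\ell+1}.\tag{7}$$
Direct integration shows that
$$k_\ell(t)=\int e^{-2\ell u}\mu_t(du),\qquad\mu_t=\tfrac12\delta_0+\tfrac12e^{-t}\delta_t-\tfrac12e^{-u}1_{[0,t]}(u)\,du.\tag{8}$$
The measure $\mu_t$ has total variation one, so $|k_\ell|\le1$. Iterating (7) gives $|z(0)|\le e^V$, which proves the upper bound. It also gives $z(0)=1+\int_0^Hk_\ell p+O(V^2)$. Integration by parts, using $k_\ell(0)=1$ and $\dot k_\ell=-(\ell+1)e^{-(2\ell+1)t}$, yields (6). □

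## 3 MINIMAX LOWER BOUNDS

We begin with the power law. By (2), the first harmonic reveals essentially only the product $\alpha\theta$. Separating its factors requires the second harmonic.

**Theorem 1.** *In model (1), $\mathcal R_N^*\ge cN^{-1/2}$ for large $N$, and*
$$\liminf_{N\to\infty}\sqrt N\,\mathcal R_N\ge\frac{\chi\sigma\Delta}{A_0c_d}.$$

*Proof.* Fix $A_*\in(A_0,A_1)$ and $u>0$. Set $v=uN^{-1/4}e_1$ and $B=A_*(1-\tau\|v\|^2/d)$, and let $\tau$ vary in $\mathcal I$. These parameters belong to $\Omega$ for large $N$. By (2),
$$x_\omega=x_0+A_*\tau h_v+O(N^{-3/4}),\qquad\theta=\tau v+O(N^{-3/4}),\tag{9}$$
where $x_0$ does not depend on $\tau$. For small $u$, Proposition 1 applies to the endpoints of $\mathcal I$ and proves the first claim.

Now let $u$ be arbitrary and the sensors uniform. Given $\widehat\theta$, let $\widehat\tau$ be the projection of $N^{1/4}\widehat\theta_1/u$ onto $\mathcal I$. Then
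$$u^2(\widehat\tau-\tau)^2\le\sqrt N\|\widehat\theta-\theta\|^2+o(1).$$
Deleting the remainder from the signal in (9) changes the data law by $O(N^{-1/2})$ in Kullback-Leibler divergence. It therefore changes the expectation of the bounded left side by $o(1)$.

In the resulting linear model, conditionally on the sensors, there is a sufficient statistic with law
$$\mathcal N\Big(\tau,\ \frac{\sigma^2}{A_*^2\sum_ih_v(S_i)^2}\Big).$$
Its standard deviation converges in probability to $\varsigma=\sigma/(A_*c_du^2)$. Give $\tau$ the least favorable prior for noise level $\varsigma$. The Bayes risk is bounded and continuous in the noise level, so with $t=\Delta/\varsigma$,
$$\liminf_N\sqrt N\,\mathcal R_N\ge u^2\varsigma^2\rho(t)=\frac{\sigma\Delta}{A_*c_d}\frac{\rho(t)}t.$$
Optimize over $u$ and let $A_*\downarrow A_0$. □

For the concentric head, we look for a change of profile that exactly imitates a change of depth on the low harmonics.

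**Lemma 1.** *Suppose $\gamma,\gamma'\in\Gamma$ satisfy*
$$T_\ell(\gamma')=e^{g+(\ell-1)\lambda}T_\ell(\gamma),\qquad\ell=1,\dots,L,\tag{10}$$
*where $0<\lambda\le\log2$ and $|g|\le\log(A_1/A_0)$. There is $c_0>0$, independent of $L$, such that $\mathcal R^*_N\ge r^2\lambda^2/8$ whenever $0<r\le r_0/2$ and $L(2r/b)^L\le c_0N^{-1/2}$.*

*Proof.* Choose $A$ with $A,e^gA\in[A_0,A_1]$. Compare the radial dipoles with parameters $(r,A,\gamma)$ and $(e^\lambda r,e^gA,\gamma')$. The first $L$ terms of (5) agree. Since $T_\ell\ge b^{\ell+1}$, each tail is at most $CL(2r/b)^L$. Apply Proposition 1. □

Divide $(b,1]$ into finitely many shells with known radii and constant conductivities, collected in a vector $\kappa$. Designate $m\ge0$ of the shells, $I_1,\dots,I_m$, as uncertain. For a nominal vector $\kappa^*$ and $0<\eta<\min_j\kappa^*_j$, let $\Gamma(\kappa^*,\eta)$ be the class in which the uncertain conductivities are within $\eta$ of their nominal values and the others equal them. Define
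$$\Psi(g,\lambda,\kappa)=\big(\log T_\ell(\kappa)-g-(\ell-1)\lambda\big)_{\ell=1}^{m+2}.$$
Let $D_2(\kappa)$ be its Jacobian determinant with respect to $g$, $\lambda$ and the $m$ uncertain conductivities. Let $D_1(\kappa)$ be the minor that omits the last row and the $\lambda$ column. Call $\kappa$ *regular* if $D_1(\kappa)D_2(\kappa)\ne0$.

**Lemma 2.** *If $b^2\ge2/3$, then for every choice of shells, the regular vectors form an open set of full measure containing $(1,\dots,1)$.*

*Proof.* Both determinants are real analytic on the positive orthant, so it suffices to treat $\kappa=(1,\dots,1)$. There, by (6), the column for $I_j$ has entries $(\ell+1)\int_{I_j}r^{2\ell}dr$.

Suppose that one of the determinants vanishes. Take a nonzero linear relation $(a_\ell)$ among its rows, and put $Q(y)=\sum_{\ell\ge1}a_\ell(\ell+1)y^\ell$. The $g$ column gives $\int_0^1Q=0$. The column for $I_j$ gives $\int_{I_j}Q(r^2)dr=0$. Thus $Q$ has distinct roots $y_1,\dots,y_m\in(2/3,1)$, as well as a root at zero.

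For $D_1$, the degree of $Q$ is at most $m+1$, so $Q$ is a nonzero multiple of $y\prod_j(y_j-y)$. For $D_2$, the $g$ and $\lambda$ columns also give $Q(1)=0$, so $Q$ is a nonzero multiple of $y(1-y)\prod_j(y_j-y)$. In either case
$$\mathbb E\prod_j(y_j-U)=0,\tag{11}$$
where $U$ has density $2y$ or $6y(1-y)$ on $[0,1]$.

Let $\bar u=\mathbb EU\le2/3$. All moments of $\bar u-U$ are nonnegative. For the second density this follows from symmetry. For the first, it follows from
$$\int_0^1y(\tfrac23-y)^k\,dy=\frac{2^{k+2}-3k-5}{3^{k+2}(k+1)(k+2)}\ge0\qquad(k\text{ odd}).$$
Expand (11) using $y_j-U=(y_j-\bar u)+(\bar u-U)$. Every term has nonnegative expectation and the constant term is positive, a contradiction. □

**Theorem 2.** *If $\kappa^*$ is regular, then for every class $\Gamma(\kappa^*,\eta)$ and large $N$,*
$$\mathcal R_N^*\ge cN^{-1/(m+1)}.$$

*Proof.* Since $D_1(\kappa^*)\neq0$, the implicit function theorem applies. For a small fixed $\lambda>0$, it gives $(g,\kappa)$ near $(0,\kappa^*)$ for which $\Psi(g,\lambda,\kappa)$ and $\Psi(0,0,\kappa^*)$ agree in their first $m+1$ entries. This is (10) with $L=m+1$. Apply Lemma 1 with $r$ a small multiple of $N^{-1/(2m+2)}$. □

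**Remark 1.** If $b^2\ge2/3$ and all $m$ shells are uncertain, every nonempty open set of conductivity vectors contains a regular one. The lower bound then holds over every such set.

For $\Gamma_V$ we need (10) with $L\to\infty$ and quantitative control of $\lambda$. The next lemma turns this nonlinear problem into a linear one, with constants that do not depend on $L$.

**Lemma 3.** *There are $c,C>0$, depending only on $b$, with the following property. For every real $\phi\in L^1[0,H]$ with $\|\phi\|_1\le c$, there is a profile $\gamma\in\Gamma_{C\|\phi\|_1}$ such that, for all $\ell>0$,*
$$T_\ell(\gamma)=\sqrt{\gamma(1)}\Big(1+\int_0^H\phi(t)e^{-2\ell t}dt\Big).$$

*Proof.* Each $p\in L^1[0,H]$ defines a profile in $\Gamma_{\|p\|_1}$ through $\log\gamma(e^{-t})=-\int_t^Hp$. By (7) and (8), $z(0)=\int e^{-2\ell u}\nu_p(du)$, where
$$\nu_p=\delta_0+\sum_{j\ge1}\int_{0<t_1<\dots<t_j<H}\Big(\prod_{i=1}^jp(t_i)\Big)\,\mu_{t_1}*\mu_{t_2-t_1}*\cdots*\mu_{t_j-t_{j-1}}\,dt_1\cdots dt_j .$$
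Each convolution is supported on $[0,t_j]\subset[0,H]$. The $j$th term comes from a $j$-linear map of norm at most one from $L^1$ into finite measures. Hence $p\mapsto\nu_p$ is continuously differentiable for $\|p\|_1<1$.

Split each factor into the three parts shown in (8). There are three kinds of terms.

- Choosing $\frac12\delta_0$ in every factor and summing over $j\ge0$ gives $e^{\frac12\int p}\delta_0$.
- A choice that includes an absolutely continuous factor is absolutely continuous.
- Any other choice is a point mass at a nonzero linear function of $(t_1,\dots,t_j)$. It becomes absolutely continuous after integration over these variables.

Therefore
$$\nu_p=e^{\frac12\int p}\big(\delta_0+\Phi(p)(t)\,dt\big),$$
where $\Phi$ is a continuously differentiable map from the open unit ball of $L^1[0,H]$ into $L^1[0,H]$, and $\Phi(0)=0$. The term $j=1$ gives
$$(D\Phi(0)p)(t)=\tfrac12e^{-t}\Big(p(t)-\int_t^Hp\Big).$$
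The identity minus a Volterra operator is invertible. By the inverse function theorem, $\Phi(p)=\phi$ has a solution with $\|p\|_1\le C\|\phi\|_1$ whenever $\|\phi\|_1$ is small. Finally, $T_\ell=\gamma(1)z(0)$ and $\int p=-\log\gamma(1)$. □

**Theorem 3.** *For every $V>0$, the class $\Gamma_V$ satisfies $\mathcal R_N^*\ge c(\log N)^{-4}$ for large $N$.*

*Proof.* Give the real polynomials of degree at most $L$ the supremum norm on $[b^2,1]$. Markov's inequality states that $\|Q'\|\le2L^2\|Q\|/(1-b^2)$. Iterating it in the Taylor expansion at $1$, we get
$$|Q(e^\lambda)-Q(1)|\le\Big[\exp\Big(\frac{2L^2(e^\lambda-1)}{1-b^2}\Big)-1\Big]\|Q\|.$$
For $\lambda=\eta/L^2$ with $0<\eta\le1$, the functional $Q\mapsto Q(e^\lambda)-Q(1)$ thus has norm at most $C\eta$.

The functionals $Q\mapsto\int_0^H\phi(t)Q(e^{-2t})dt$ with $\|\phi\|_1\le1$ form a convex set with support function $\|Q\|$. In finite dimension, such a set contains the open dual unit ball. So there is $\phi$ with $\|\phi\|_1\le2C\eta$ and
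$$1+\int_0^H\phi(t)e^{-2\ell t}dt=e^{\lambda\ell},\qquad\ell=0,\dots,L.$$

Fix $\eta$ small, independently of $L$. Lemma 3 gives $\gamma'\in\Gamma_V$ satisfying (10) with $\gamma\equiv1$ and $g=\lambda+\frac12\log\gamma'(1)=O(\eta)$. Apply Lemma 1 with $r=r_0/2$ and $L=\lceil C'\log N\rceil$, where $C'$ is large. This gives $\mathcal R_N^*\ge cL^{-4}$. □

A pointwise bound on the conductivity cannot replace the bound on its variation. The following argument uses the laminates of isotropic transformation optics (Greenleaf et al., 2008).

**Proposition 3.** *For every $V>0$, the class of profiles with $\|\log\gamma\|_\infty\le V$ satisfies $\inf_N\mathcal R_N^*>0$.*

*Proof.* For small $\eta>0$, put $\varphi(r)=b(r/b)^{\cosh\eta}$. Let $\gamma_j=e^{\pm\eta}\varphi(r)/r$, with alternating signs on $2j$ equal subintervals of $(b,1]$. These profiles belong to the class. Weakly, $\gamma_j\to\varphi'$ and $1/\gamma_j\to r^2\varphi'/\varphi^2$. The limit of (3) has solution $f=\varphi^\ell$, $J=\ell\varphi^{\ell+1}$, so $T_\ell(\gamma_j)\to\varphi(1)^{\ell+1}$.

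By dominated convergence in (5), the signals of the radial dipoles $(\varphi(1)r_0/2,\varphi(1)^2A_0,\gamma_j)$ converge uniformly to that of $(r_0/2,A_0,1)$. Since $\varphi(1)>1$ is fixed, Proposition 1 gives the same positive bound for every $N$. □

## 4 ACHIEVABLE MINIMAX RATES

Sensors are now independent and uniform. For the power law, we first compute a rough estimate from a vanishing fraction of the data. The proof of the following lemma is in the appendix.

**Lemma 4.** *In model (1), put $\varepsilon=N^{-0.48}$. The first $\lceil N^{0.98}\rceil$ observations yield $\tilde\omega\in\Omega$ such that, with probability $1-O(1/N)$,*
$$\|x_{\tilde\omega}-x_\omega\|_\infty+|\tilde B-B|+\|\tilde v-v\|+\|v\|^2|\tilde\tau-\tau|\le C\varepsilon.\tag{12}$$

**Theorem 4.** *In model (1), for every $d\ge2$ and $0<r_0<1$,*
$$\lim_{N\to\infty}\sqrt N\,\mathcal R_N=\frac{\chi\sigma}{2A_0}\Big(\frac1{\alpha_0}-\frac1{\alpha_1}\Big)\sqrt{\frac{d^2(d+2)}{2(d-1)}} .$$

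*Proof.* The right side is the constant in Theorem 1, so only the upper bound remains. We project the final estimate onto $\Theta$, so the failure of (12) costs $O(1/N)$. Condition on a pilot satisfying (12). It obeys
$$\|\tilde\theta-\theta\|\le C\big(\varepsilon+\min\{\|v\|,\varepsilon/\|v\|\}\big).$$
If $\|\tilde v\|\notin[N^{-0.3},N^{-0.2}]$, output $\tilde\theta$. Its squared error is $O(N^{-0.56})$.

Otherwise, (2) and (12) give
$$x_\omega-x_{\tilde\omega}=(\text{an affine function})+\tilde B(\tau-\tilde\tau)h_{\tilde v}+O(N^{-0.6}).\tag{13}$$
Using the remaining $N_1\sim N$ observations, define
$$\psi=\frac{h_{\tilde v}}{c_d\|\tilde v\|^2},\qquad\varsigma=\frac{\sigma}{\tilde Bc_d\|\tilde v\|^2\sqrt{N_1}},\qquad
W=\tilde\tau+\frac{\varsigma}{\sigma\sqrt{N_1}}\sum_i\psi(S_i)\big(Y_i-x_{\tilde\omega}(S_i)\big).$$
The function $\psi$ is bounded by $1/c_d$, has unit $L^2$ norm, and is orthogonal to affine functions.

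By (13), the signal part of $(W-\tilde\tau)/\varsigma$ has mean $(\tau-\tilde\tau)/\varsigma+O(N^{-0.1})$. By (12), its variance is $O(\varepsilon^2)$. The noise part equals $Z\,(N_1^{-1}\sum_i\psi(S_i)^2)^{1/2}$ with $Z$ standard Gaussian. Hence
$$W=\tau+\varsigma(Z+\xi),\qquad\mathbb E\xi^2=o(1)\text{ uniformly}.$$

Put $t=\Delta/\varsigma$. If $t\le1/\chi$, obtain $\widehat\tau$ by applying to $W$ the minimax rule for a mean in $\mathcal I$ at noise level $\varsigma$. The Lipschitz bound gives
$$\mathbb E(\widehat\tau-\tau)^2\le\varsigma^2\big(\sqrt{\rho(t)}+t^2o(1)\big)^2\le\varsigma^2t\,(\chi+o(1)).$$
If $t>1/\chi$, take $\widehat\tau=W$, which satisfies the same final bound.

Output $\widehat\tau\tilde v$. We have $\theta=\tau\tilde v+O(\varepsilon)$, $\tilde B\ge A_0-o(1)$, and
$$\|\tilde v\|^2\varsigma^2t=\frac{\sigma\Delta}{\tilde Bc_d\sqrt{N_1}}.$$
Since $\varepsilon=o(N^{-1/4})$, the claim follows. □

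**Remark 2.** Take $d=3$, $K=71$ and $A_0^2/\sigma^2=0.1$, as in the plots of Barnes et al., and suppose only that $\alpha\in[1,2]$. The leading term in Theorem 4 overtakes their leading term for $\alpha=1$ at a value of $n$ between $64$ and $102$. This compares asymptotic formulas and is not a finite-sample guarantee.

For the concentric head, one moment estimator handles both classes. For $\zeta\in\{e_1+ie_2,\,e_2+ie_3,\,e_3+ie_1\}$, the polynomial $(\zeta\cdot s)^\ell$ is harmonic and has modulus at most one on the sphere. By (4),
$$M_\ell:=\int x_\omega(s)(\zeta\cdot s)^\ell\,\mathsf ds=\frac{a\,w^{\ell-1}}{T_\ell(\gamma)},\qquad a=\zeta\cdot q,\quad w=\zeta\cdot\theta.\tag{14}$$
The empirical moment $N^{-1}\sum_jY_j(\zeta\cdot S_j)^\ell$ is unbiased, with variance at most $C/N$.

Primes will denote the quantities belonging to a second parameter $\omega'$. Let $\operatorname{dist}_L(\omega,\omega')$ be the maximum of $|M_\ell-M_\ell'|$ over $\ell\le L$ and the three vectors $\zeta$. Choose $\widehat\omega\in\Omega$ to minimize, up to $1/N$, the corresponding distance to the empirical moments. The triangle inequality gives
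$$\mathbb E\operatorname{dist}_L(\widehat\omega,\omega)^2\le CL/N.\tag{15}$$

**Lemma 5.** *Suppose $\Gamma\subset\Gamma_V$ and $\operatorname{dist}_2(\omega,\omega')\le\varepsilon$, with $\varepsilon$ sufficiently small. Then two of the three vectors $\zeta$ satisfy $|a|,|a'|\ge c$ and, summing over these two,*
$$\|\theta-\theta'\|\le\sum_\zeta\big||w|-|w'|\big|+C\varepsilon.$$

*Proof.* Take the two vectors that involve a coordinate of $q$ of largest modulus. Then $|a|\ge A_0/\sqrt3$. Together they involve all three coordinates, so $\|\theta-\theta'\|\le\sum_\zeta|w-w'|$.

By Proposition 2, $T_1$ and $T_2$ are bounded above and below. The first moment gives $|a'|\ge c$, and then $|M_2/M_1-M_2'/M_1'|\le C\varepsilon$. Since $M_2/M_1=wT_1/T_2$, the point $w'$ lies within $C\varepsilon$ of a positive multiple of $w$. Thus $|w-w'|\le\big||w|-|w'|\big|+2C\varepsilon$. □

**Theorem 5.** *If $\kappa^*$ is regular and $\eta$ is sufficiently small, then $\mathcal R_N$ and $\mathcal R_N^*$ both have order $N^{-1/(m+1)}$ over $\Gamma(\kappa^*,\eta)$.*

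*Proof.* The Jacobian of $\Psi$ depends only on $\kappa$ and is invertible at $\kappa^*$. For small $\eta$, integrating it along a segment gives
$$\|\Psi(0,0,\kappa)-\Psi(g,\lambda,\kappa')\|\ge c|\lambda|\tag{16}$$
for all real $g,\lambda$ and all $\kappa,\kappa'$ in the class.

Let $\varepsilon=\operatorname{dist}_{m+2}(\omega,\omega')$. We claim that $\|\theta-\theta'\|\le C\varepsilon^{1/(m+1)}$. Since $\Theta$ is bounded, we may assume that $\varepsilon$ is small. Take a vector $\zeta$ from Lemma 5 and suppose, by symmetry, that $|w'|\le|w|$. Fix a large constant $C_1$.

If $|w|^{m+1}\le C_1\varepsilon$, then $|w|-|w'|\le C\varepsilon^{1/(m+1)}$. Otherwise, (14) gives
$$M_\ell'/M_\ell=1+O(\varepsilon/|w|^{m+1}),\qquad\ell\le m+2.$$
The vector $(\log|M_\ell'/M_\ell|)_\ell$ is the difference in (16), with $g=\log|a'/a|$ and $\lambda=\log|w'/w|$. Consequently
$$|w|-|w'|\le|\lambda||w|\le C\varepsilon/|w|^m\le C\varepsilon^{1/(m+1)}.$$
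Lemma 5 proves the claim. Now (15) and Jensen's inequality give $\mathcal R_N\le CN^{-1/(m+1)}$, which matches Theorem 2. □

For $\Gamma_V$, taking an $L$th root in (14) would only give an error of order $1/L$. To reach $1/L^2$, we use analyticity in $\ell$ to extrapolate from the first $L$ degrees to degrees of order $L^2$.

**Lemma 6.** *Let $F$ be analytic on the right half-plane, with $|F|\le M$ there and $|F(j)|\le\eta$ for $j=1,\dots,L$. Then for real $k\ge L$,*
$$|F(k)|\le Me^{-L^2/k}+2\cdot9^L\eta.$$

*Proof.* Let $\beta(\xi)=\prod_{j=1}^L\frac{\xi-j}{\xi+j}$, and let $\beta_j$ be this product with its $j$th factor omitted. These functions are bounded by one on the half-plane. The multinomial theorem gives
$$\frac1{|\beta_j(j)|}=\frac{(L+j)!}{2\,j!\,j!\,(L-j)!}\le\frac{3^{L+j}}2.$$
Thus $F_0=\sum_jF(j)\beta_j/\beta_j(j)$ interpolates $F$ at $1,\dots,L$ and is bounded by $9^L\eta$. Dividing out a finite Blaschke product preserves the supremum norm, so $|F-F_0|\le(M+9^L\eta)|\beta|$. Finally, $\frac{1-y}{1+y}\le e^{-2y}$ on $[0,1]$ gives $|\beta(k)|\le e^{-L^2/k}$. □

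**Theorem 6.** *For every $V>0$ and $0<r_0<b<1$, both $\mathcal R_N$ and $\mathcal R_N^*$ have order $(\log N)^{-4}$ over $\Gamma_V$.*

*Proof.* Use $L_N=\lceil\log N\rceil$ moments. By (15), $\operatorname{dist}_{L_N}(\widehat\omega,\omega)\le N^{-1/4}$ except with probability $O(N^{-1/2}\log N)$. Consider any two parameters this close, and a vector $\zeta$ from Lemma 5. By symmetry, assume $|w'|\le|w|$. It suffices to show that $|w|-|w'|\le C(\log N)^{-2}$.

We may assume $|w|>(\log N)^{-2}$. For large $N$, the second moment then shows that $w'\ne0$. Write $|w'|=e^{-\lambda}|w|$ with $\lambda\ge0$, and define
$$F(\xi)=|a|\,T_{\xi+1}(\gamma')-|a'|\,e^{-\lambda\xi}\,T_{\xi+1}(\gamma).\tag{17}$$
By Proposition 2, $F$ is analytic and bounded by $2A_1e^{2V}$ on the right half-plane. Put
$$L=\Big\lfloor\frac{\log N}{8\log(9/|w|)}\Big\rfloor.$$
Then $L\to\infty$ uniformly, and $L+1\le L_N$. For $1\le j\le L$, (14) gives
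$$|F(j)|=\frac{T_{j+1}(\gamma)T_{j+1}(\gamma')}{|w|^j}\,\big||M_{j+1}|-|M'_{j+1}|\big|\le\frac{e^{4V}N^{-1/4}}{|w|^L}.$$
Since $(9/|w|)^L\le N^{1/8}$, Lemma 6 yields
$$|F(k)|\le Ce^{-L^2/k}+CN^{-1/8},\qquad k\ge L.$$

On the positive real axis, the first term of (17) is at least a constant $c_1>0$. Take $k=c_2L^2$, with $c_2$ small enough that $|F(k)|\le c_1/2$ for large $N$. Then $A_1e^{2V}e^{-\lambda k}\ge c_1/2$, so $\lambda\le C/L^2$. Therefore
$$|w|-|w'|\le\lambda|w|\le C\,\frac{|w|\log^2(9/|w|)}{(\log N)^2}\le\frac{C'}{(\log N)^2}.$$
Theorem 3 supplies the matching lower bound. □

## 5 CONCLUSIONS

In the spherical models studied here, the $1/N$ localization rate depends on exact knowledge of the forward model. With a known model, halving the worst-case root-mean-squared error takes four times as many measurements. With an unknown exponent it takes sixteen times as many, and with an unknown radial profile the error decreases only logarithmically. Sensor placement cannot change these orders.

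Several questions remain. (i) Theorem 5 is local, and we have not determined the rate near nonregular conductivities or over large ranges of conductivities. (ii) The constants in Theorems 5 and 6, and the best constant over sensor placements in Theorem 4, are unknown. (iii) Our proofs use spherical symmetry, so they leave open how much the asymmetry of a real head helps to separate depth from conductivity.

## Appendix

## A THE PILOT ESTIMATOR

*Proof of Lemma 4.* Since $r_0<1$, the signals (1) are uniformly bounded below, and uniformly bounded in $C^k$ on the sphere for each $k$. Use the pilot observations to estimate, by empirical averages, the coefficients of $x_\omega$ in an orthonormal basis of spherical harmonics of degree at most $D=\lceil N^\eta\rceil$. Call the resulting function $\widehat x$.

The number of basis functions and their $C^1$ norms are bounded by a power of $D$, and the coefficient errors are sub-Gaussian. A union bound shows that, with probability $1-O(1/N)$,
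$$\|\widehat x-x_\omega\|_{C^1}\le CD^{k_0}N^{-0.49}\log N+C_kD^{-k}$$
for every $k$, where $k_0$ depends only on $d$. Choosing $\eta$ small and then $k$ large makes this $O(\varepsilon)$. Let $\tilde\omega$ minimize $\|\widehat x-x_{\tilde\omega}\|_{C^1}$ over the compact set $\Omega$. Then both $x_{\tilde\omega}-x_\omega$ and $\log x_{\tilde\omega}-\log x_\omega$ are $O(\varepsilon)$ in $C^1$.

Let $\Pi_s$ be the orthogonal projection onto $s^\perp$. By (2), the spherical gradient of $\log x_\omega$ is $\Pi_sv/(1-2\tau\langle v,s\rangle)$. Subtracting the two gradients and clearing denominators gives, for all $s$,
$$\Pi_s\big[v-\tilde v+2\tau\langle v,s\rangle\tilde v-2\tilde\tau\langle\tilde v,s\rangle v\big]=O(\varepsilon).\tag{18}$$
Adding (18) at $s$ and $-s$, with $s\perp v-\tilde v$, shows that $\|v-\tilde v\|=O(\varepsilon)$. Then (18) reduces to
$$(\tau-\tilde\tau)\langle v,s\rangle\Pi_sv=O(\varepsilon).$$
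Taking $s$ at angle $\pi/4$ to $v$ gives $\|v\|^2|\tau-\tilde\tau|=O(\varepsilon)$. Finally, at any $s\perp v$ we have $x_\omega(s)=B$ and $x_{\tilde\omega}(s)=\tilde B+O(\varepsilon)$. Hence $|B-\tilde B|=O(\varepsilon)$, which proves (12). □
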